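\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bZ}{\mathbb{Z}}

\begin{document}
\title{Order-Optimal Test Plans with Small Groups for\\ Combinatorial Quantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantitative group test returns the exact number of defective items in a chosen group. We study deterministic plans that identify a known number $d$ of defectives among $n$ items, where $2\le d\le n/2$. The best nested plans take $d\log_2(n/d)+O(d)$ tests in the worst case and need no group larger than $n/d$. We determine how far this can be improved while the groups stay small. For every limit $s$ on the group size and every number $r$ of stages, we find the minimum worst-case number of tests up to an absolute constant factor. At the group size of the nested plan it is $\Theta\big(d(\log(n/d))^{1/r}+d\log(n/d)/\log d\big)$. Thus, when $d=n^\alpha$ with $0<\alpha<1$ fixed, two stages already beat every nested plan by a factor of order $\sqrt{\log n}$, and $\Theta(\log\log n)$ stages are necessary and sufficient to reach the information-theoretic order $d$. We also give an explicit sequential plan with at most $(2+o(1))\,d\log(n/d)/\log d$ tests when $d\to\infty$, $d\le\sqrt n$ and $sd/n\to\infty$, however slowly. This matches the leading term of Bshouty's plan, which has no limit on the group size.
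\end{abstract}

\begin{IEEEkeywords}
Group testing, coin weighing, nested test plan, size-constrained tests, stages of adaptivity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Quantitative Group Testing and Nested Test Plans}

In quantitative group testing, $d$ of $n$ items are defective, and a test on a group of items reports how many defectives it contains. A plan is \emph{nested} if each group is contained in, or disjoint from, each earlier group. Aigner and Schughart~\cite{AS85} found the least worst-case number $N(n,d)$ of tests for nested plans. Wang, Zhao and Chuah~\cite{WZC} put it in closed form and obtained an optimal plan. For $d\le n/2$, with all logarithms to base $2$, their formula reads
\begin{equation}\label{nested}
N(n,d)=ld+\lceil n/2^l\rceil-1=d\log(n/d)+O(d),\qquad l=\lceil\log(n/d)\rceil-1 .
\end{equation}
This exceeds the counting bound by a factor of order $\log d$. Plans that are not nested remove this factor~\cite{GK00,B09}.

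\subsection{The Role of the Group Size}

Nested plans have an advantage that the number of tests does not show. The first group in the plan of~\cite{WZC} has at most $2^l<n/d$ items. In fact \eqref{nested} is attained with no group larger than $2^l$: cut the population into pieces of that size, test all pieces but one, and bisect those containing defectives.

Group size matters in~\cite{WZC} in two places. Ties between optimal plans are broken in favor of the smallest group. Also, in the application to heavy hitter detection, the Cram\'er--Rao bound for estimating a test outcome grows linearly with the number of aggregated flows.

The plans of~\cite{GK00,B09} gain their factor $\log d$ from groups that hold many defectives. A group of $n/d$ items initially holds one on average. One may therefore suspect that the extra tests of the nested plan are the price of its small groups. We show that this is true for one-stage plans and false once there is adaptivity.

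\subsection{Main Results}

All results concern exact outcomes, known $d$ with $2\le d\le n/2$, and the worst case of deterministic plans. Theorem~\ref{thm:main} gives matching lower and upper bounds, up to absolute constants, for every size limit $s$ and every number $r$ of stages. For $s=2^l$ the optimum is
\[
\Theta\Big(d\,\big(\log\tfrac nd\big)^{1/r}+\frac{d\log(n/d)}{\log d}\Big).
\]
For $d\le\sqrt n$, the nested plan can therefore be improved by the whole factor of order $\log d$ with no larger groups. Theorem~\ref{thm:explicit} gives an explicit sequential plan whose leading constant is arbitrarily close to $2$ when $d$ and $s$ are large.

The following informal calculation explains the main difficulty. Once the set of suspects has shrunk by a factor $2^x$, a group of size $n/d$ can hold about $2^x$ defectives and yield about $x/2$ bits. If the searches for all defectives advance together, the next halving costs about $2d/x$ tests. Summing over $x$ leaves a superfluous factor of order $\log\log d$. We remove it by running the searches out of step and superposing them in the same tests. Searches that have just begun involve large sets and take part in few tests. Advanced searches involve small sets and take part in many.

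\subsection{Discussion of Related Work}

\subsubsection{Unrestricted and Size-Constrained Groups}
Without a size limit, Grebinski and Kucherov~\cite{GK00} proved that order-optimal one-stage plans exist. Bshouty~\cite{B09} combined bisection with detecting matrices to obtain an efficient plan with $(2+o(1))d\log(n/d)/\log d$ tests as $d$ and $n/d$ grow. That combination is the starting point of our Theorem~\ref{thm:explicit}. Later work includes the general adaptive schemes of Martinsson~\cite{Mar} and the efficient randomized designs of Hahn-Klimroth et al.~\cite{HHMR}. None of these plans keeps its groups near $n/d$. When $d$ is a fixed power of $n$, we know of no earlier plan with such groups that improves on the order of \eqref{nested}.

Search with small sets was studied for one defective by Katona~\cite{Kat}, whose entropy argument underlies the case $r=1$ of our lower bound. For Boolean outcomes, size limits are treated in~\cite{GGJZ,Geb}. There a test yields at most one bit, so the gain studied here cannot occur.

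\subsubsection{Connection with Adaptive Sparse Recovery}
The idea that partial localization makes later measurements more informative is central to the algorithm of Indyk, Price and Woodruff~\cite{IPW}. It recovers approximately $d$-sparse real vectors from $O(d\log\log(n/d))$ measurements. Lower bounds involving $(\log n)^{1/r}$ appear for that problem in~\cite{PW13,KP19}. These results concern real measurement coefficients and noise, rather than exact counts on small groups.

\subsubsection{Sources of the Tools}
Lemma~\ref{lem:super} extends the recursive detecting matrices of Cantor and Mills~\cite{CM66} and Chang and Weldon~\cite{CW79}. What we add is a version for mixed alphabets that controls each column weight, together with schedules that match these weights to the progress of the searches. Lemmas~\ref{lem:first} and~\ref{lem:inside} use standard random constructions, following~\cite{Ber,GK00}. The adversary in the lower bound uses a one-coordinate form of the density-restoring step of G\"o\"os, Pitassi and Watson~\cite{GPW}.

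\section{Problem Formulation}

Let $\cD\subset[n]$ be the unknown defective set, of known size $d$. The \emph{count} of a set $S$ is $|S\cap\cD|$, and a test on $S$ returns it. Throughout, $2\le d\le n/2$ and $1\le s\le n$.

\begin{definition}
An $r$-stage plan with size limit $s$ performs at most $r$ batches of tests, on groups of at most $s$ items, and then outputs $\cD$. The groups in a batch, and their number, depend only on the outcomes of earlier batches. We write $N_{s,r}(n,d)$ for the least worst-case total number of tests of such a plan, and $N_s(n,d)=\min_r N_{s,r}(n,d)$.
\end{definition}

A group that is too large can be tested in pieces within the same stage. Hence we have the following \emph{splitting rule}: $T$ tests whose sizes add up to $V$ can be replaced by at most $T+V/s$ tests of size at most $s$.

The largest entropy of a nonnegative integer random variable with mean at most $x$ is
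\[
h(x)=\log(1+x)+x\log(1+1/x).
\]
This function is increasing and concave, with $h(0)=0$ and $h(1)=2$. It satisfies
\begin{equation}\label{hprop}
\log(1+x)\le h(x)\le\log(1+x)+\log e,\qquad h(2x)\le 2h(x),\qquad h(x)\ge2\min\{x,1\}.
\end{equation}
We use the notation
\[
L=\log(n/d)\ge1,\qquad m=\min\{d,s\},\qquad \mu=sd/n,\qquad \eta=h(\mu),\qquad R=L/\eta .
\]
Here $\mu$ is the mean count of a group of size $s$ when $\cD$ is uniformly random. Constants implied by $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is declared fixed or appears as a subscript.

\section{Optimal Test Plans with Small Groups}

\subsection{The Tradeoff between Tests, Group Size and Stages}

\begin{theorem}\label{thm:main}
For all integers $2\le d\le n/2$, $1\le s\le n$ and $r\ge1$,
\begin{equation}\label{main}
N_{s,r}(n,d)=\Theta\Big(\frac ns+d\min\{R,R^{1/r}\}+\frac{dL}{\log d}\Big).
\end{equation}
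Moreover, $N_s(n,d)=\Theta\big(n/s+dL/\log(m+1)\big)$.
\end{theorem}

The constants do not depend on $r$, so the theorem also determines how many stages an order-optimal plan needs.

\begin{corollary}\label{cor:nested}
Let $2\le d\le n/2$ and $n/(2d)\le s\le n/d$, which includes $s=2^l$. Then
\[
N_{s,r}(n,d)=\Theta\big(dL^{1/r}+dL/\log d\big).
\]
If $d\le\sqrt n$, then $1+\lceil\log\log d\rceil$ stages suffice for $O(dL/\log d)$ tests. If $d=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$ fixed, then $O(d)$ tests suffice if and only if $r=\Omega(\log\log n)$.
\end{corollary}

\begin{IEEEproof}
Here $1/2\le\mu\le1$, so $L/2\le R\le L$ and $n/s\le2d$. This gives the formula. If $d\le\sqrt n$, then $L\ge\log d$, and $r\ge\log\log d$ implies $L^{1/r}\le2(L/\log d)^{1/r}\le 2L/\log d$. If $d=\lfloor n^\alpha\rfloor$, the formula becomes $\Theta(d(\log n)^{1/r})$.
\end{IEEEproof}

\subsection{An Explicit Sequential Test Plan}

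The plans in Theorem~\ref{thm:main} use auxiliary matrices obtained by the probabilistic method. With more stages, these can be avoided and the constant can be controlled.

\begin{theorem}\label{thm:explicit}
For every $0<\epsilon<1$ there is a constant $C_\epsilon$ such that, whenever $d\le n/2$, $s\le n$ and $m\ge C_\epsilon$,
\[
N_s(n,d)\le(2+\epsilon)\frac{dL}{\log m}+C_\epsilon\Big(\frac{d}{\log m}+\frac ns\Big).
\]
The plan can be constructed and decoded deterministically in time polynomial in $n$.
\end{theorem}

Suppose that $d\to\infty$, $d\le\sqrt n$ and $sd/n\to\infty$. Then eventually $m=d$, and $L\ge\log d$. The bound becomes $(2+o(1))dL/\log d$. If $d\to\infty$ and $d=n^{o(1)}$, the same bound holds already for $s=2^l$.

\section{Superposition of Searches and Proofs of the Theorems}

\subsection{Blocks, Classes and Three Lemmas}

Let $b=\lfloor\log s\rfloor$. For $0\le j\le b$, a \emph{block of depth $j$} is a nonempty set $[n]\cap(i2^{b-j},(i+1)2^{b-j}]$ with $i\in\bZ$, labeled with its depth. It has at most $s2^{-j}$ items. Since $n2^{j-b}\ge1$, there are at most $2n2^{j-b}$ blocks of depth $j$.

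After their first stage, our plans maintain a list of disjoint \emph{current} blocks whose counts are known, positive, and sum to $d$. To \emph{refine} a block is to find the counts of its sub-blocks of some larger depth and replace it by those with positive count. A plan is finished when all current blocks have depth $b$.

To put the searches out of step, we use $g$ \emph{classes}. The $i$th defective from the left has class $\lfloor(i-1)g/d\rfloor\in\{0,\dots,g-1\}$. A current block has the class of its leftmost defective, which can be computed from the known counts. Classes have two properties.
\begin{itemize}
\item[{[P1]}] The class of a sub-block is at least that of its parent.
\item[{[P2]}] Current blocks of one class, each with count at most $A$, together hold at most $\lceil d/g\rceil+A$ defectives.
\end{itemize}
For [P2], note that only the rightmost of these blocks can hold a defective of another class.

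Next we assign a length to each count. Let $q_0=2$ and $\lambda_0=1$. For $i\ge1$, let $q_i$ be the least prime above $2^{2^{i-1}}$, and let $\lambda_i=2^{i-1}+1$. Bertrand's postulate gives $q_i+1\le2^{\lambda_i}$ for $i\ge1$. The \emph{type} of an integer $a\ge1$ is the least $i$ with $a<q_i$, and its \emph{length} is $\lambda(a)=\lambda_i$. The length is nondecreasing in $a$, and
\begin{equation}\label{length}
a<2^{\lambda(a)},\qquad \lambda(a)\le a,\qquad \lambda(a)\le2\log a+1\le3\sqrt a,\qquad \lambda_0+\dots+\lambda_i\le3\lambda_i .
\end{equation}
The upper bounds on $\lambda(a)$ are immediate for $a=1,2$. For type $i\ge2$ they follow from $a\ge2^{2^{i-2}}+1$.

A \emph{question} on a current block $B$ asks for the count of a subset of $B$. Its type and length are those of the count of $B$. The main tool answers many questions with few small tests.

\begin{lemma}[Superposition]\label{lem:super}
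Suppose that some current blocks each carry at most $U$ questions, where $U\ge1$ is an integer. Give each such block $B$, and its questions, a real \emph{level} $y$ with $|B|\le s2^{-y}$. Let $W(y)$ be the sum, and $\lambda^*(y)$ the maximum, of the lengths of the questions of level at most $y$. For an integer $P\ge1$, put
\[
w(y)=W(y)/P+3\lambda^*(y).
\]
Then all the questions can be answered in one stage with at most
\begin{equation}\label{super}
2P+U2^{w(y_{\max})}+\sum_{\text{questions}}2^{w(y)-y}
\end{equation}
tests of size at most $s$. Here $y_{\max}$ is the largest level, and $y$ in the sum is the level of the question.
\end{lemma}

The next two lemmas are needed only for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:first}
Let $[n]$ be partitioned into $M\ge2d$ cells, some possibly empty. The counts of all cells can be found in one stage with $O\big(n/s+d\log(M/d)/\eta\big)$ tests of size at most $s$.
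\end{lemma}

\begin{lemma}\label{lem:inside}
There is an absolute constant $C_0$ with the following property. Let a block with known count $a\ge1$ be divided into at most $2^x$ parts, where $x\ge1$ is an integer. Then some fixed set of at most $C_0ax/\lambda(a)$ questions determines the counts of all parts.
\end{lemma}

The three lemmas are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}

If tests covering fewer than $n-d$ items all return zero, then $\cD$ is not yet determined. Also, a test has at most $m+1$ outcomes, and $\binom nd\ge2^{dL}$. Hence
\begin{equation}\label{easy}
N_{s,r}(n,d)\ge\max\Big\{\frac n{2s},\ \frac{dL}{\log(m+1)}\Big\}.
\end{equation}
This accounts for the first and third terms of \eqref{main}. Since $s+1\le2^L(1+\mu)$, we also have
\begin{equation}\label{smallR}
\frac{dL}{\log(m+1)}\ge\frac{dL}{L+\eta}\ge\frac d2\min\{R,1\},
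\end{equation}
which accounts for the second term when $R<8$.

Assume now that $R\ge8$, and set
\[
\Gamma=(R/8)^{1/r}\ge1,\qquad \theta_t=2\eta\,\Gamma^t\quad(0\le t\le r).
\]
As $\Gamma\ge R^{1/r}/8$, it suffices to prove a lower bound of order $d\Gamma$. If $\theta_1<1$, then $\eta<1/2$, so $\mu<1$ and $\eta\ge2\mu$. In that case $d\Gamma<d/(2\eta)\le n/s$, and \eqref{easy} suffices. We may thus assume $\theta_1\ge1$.

Let $K=\lfloor n/d\rfloor$. Then $s/K\le2\mu$ and $\theta_r=L/4<\log K$. An adversary chooses disjoint sets $G_1,\dots,G_d$ of $K$ items and promises one defective in each. It keeps a set $J$ of free indices, and has fixed the defective in $G_i$ for each $i\notin J$. It also keeps a nonempty set $F\subseteq\prod_{i\in J}G_i$ of completions that agree with all answers so far. Let $X$ be uniform on $F$, and let
\[
\Delta=|J|\log K-\log|F|\ge0 .
\]
Initially $J=[d]$, $F$ is the full product, and $\Delta=0$. After stage $t\ge1$ the adversary will ensure that
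\begin{equation}\label{spread}
\Pr(X_i=z)\le2^{\theta_t}/K\qquad\text{for all }i\in J,\ z\in G_i .
\end{equation}

Suppose that the plan presents $T_t$ groups in stage $t$. Each outcome is a constant plus the number of free defectives in the group. For $t=1$, that number has mean at most $2\mu$, and so has entropy at most $2\eta=\theta_0$. For $t\ge2$, its mean is at most $2\mu2^{\theta_{t-1}}$ by \eqref{spread}. By \eqref{hprop}, its entropy is then at most
\[
\theta_{t-1}+\log(1+2\mu)+\log e\le\theta_{t-1}+2\eta+\log e\le4\theta_{t-1}.
\]
In both cases the vector of outcomes has entropy at most $4\theta_{t-1}T_t$. Its most likely value thus has probability at least $2^{-4\theta_{t-1}T_t}$. The adversary answers with that value and restricts $F$ accordingly. This raises $\Delta$ by at most $4\theta_{t-1}T_t$.

Next, as long as some pair $(i,z)$ violates \eqref{spread}, the adversary fixes $X_i=z$ and removes $i$ from $J$. Each such step lowers $\Delta$ by at least $\theta_t$. Let $f_t$ be the number of these steps, and $\Delta_t$ the resulting value of $\Delta$. Then
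\[
\Delta_t\le\Delta_{t-1}+4\theta_{t-1}T_t-\theta_tf_t,
\qquad\text{so}\qquad
\frac{\Delta_t}{\theta_t}\le\frac{\Delta_{t-1}}{\theta_{t-1}}+\frac{4T_t}{\Gamma}-f_t .
\]
Summing over $t$, with $\Delta_0=0$ and $\Delta_r\ge0$, gives $\sum_tf_t\le(4/\Gamma)\sum_tT_t$.

A correct plan ends with $|F|=1$. A free index would then violate \eqref{spread}, because $2^{\theta_r}<K$. Hence $\sum_tf_t=d$. On the surviving defective set, the plan performs at least $d\Gamma/4$ tests.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}

If $r=1$ or $R\le1$, apply Lemma~\ref{lem:first} with single items as cells. Assume from now on that $r\ge2$ and $R>1$. Then $b\le L+\log\mu\le L+\eta\le2L$.

\emph{Parameters.} A power of two may have a negative exponent in what follows. Let $y_0$ be the power of two in $[\eta,2\eta)$. Let $\Lambda$ be the least power of two with
\[
\Lambda\ge\max\{4R^{1/r},\ 2L/\log d,\ 1/\eta\},
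\]
and put $y_*=b/\Lambda\le\log d$. Note that $\Lambda\ge4$ and that $\Lambda y_0$ is a positive integer. By \eqref{hprop}, $d/\eta\le n/s+d$. It therefore suffices to use $O(n/s+d\Lambda)$ tests.

Since $y_0\Lambda^r\ge4^rL\ge2^{r-1}b$, we have
\begin{equation}\label{reach}
y_0(\Lambda/2)^{r-1}\ge y_* .
\end{equation}
This inequality also holds with $r_0=3+\lceil\log\log d\rceil$ in place of $r$, since its left side is then at least $2^{r_0-3}\ge\log d$. Keeping $\Lambda$ unchanged, we replace $r$ by $\min\{r,r_0\}$. We use $g=r$ classes and the target depths
\[
x_{c,t}=y_0\Lambda^t2^{-c}.
\]

\emph{Stage $1$.} Apply Lemma~\ref{lem:first} to the blocks of depth $\min\{b,\Lambda y_0\}$, adding empty cells if there are fewer than $2d$. Then
\[
\log(M/d)\le\Lambda y_0+2+\log(1+1/\mu).
\]
Since $\eta\ge\mu\log(1+1/\mu)$ and $1/\eta\le\Lambda$, the cost is $O(n/s+d\Lambda)$. If $\Lambda y_0\ge b$, the plan is finished.

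\emph{Stages $2$ to $r-1$.} We maintain the following invariant: after stage $t$, each current block of class $c$ has depth at least $\min\{x_{c,t},y_*\}$. It holds for $t=1$.

In stage $t$, select the blocks that do not yet satisfy the invariant for $t$. Give a selected block of class $c$ the level $y=x_{c,t-1}$. By the invariant for $t-1$, its depth $j$ satisfies
\[
y\le j<\min\{\Lambda y,y_*\}.
\]
Hence $\Lambda y$ is a power of two with $1\le j<\Lambda y<b$. Refine the block to depth $\Lambda y$. By [P1], the invariant now holds for $t$.

\emph{Stage $r$.} By \eqref{reach}, every current block has depth at least $y_*$. Select all unfinished blocks, give them level $y=y_*$, and refine them to depth $b=\Lambda y$.

\emph{Carrying out the refinements.} In stages $2$ to $r$, a selected block of level $y\le\log d$ has at most $s2^{-y}$ items and is divided into at most $2^{\Lambda y}$ parts. If its count is $a$, Lemma~\ref{lem:inside} supplies at most $C_0a\Lambda y/\lambda(a)$ questions. Call the block \emph{light} if $\lambda(a)\le y/12$, and \emph{heavy} otherwise.

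Each question on a heavy block gets its own test. Charge $C_0\Lambda y/\lambda(a)$ tests to each defective in that block. Now follow one defective through the stages before $r$ in which its block is selected. The target depths $\Lambda y$ are strictly increasing powers of two, and the count $a$ does not increase. Hence $y/\lambda(a)$ at least doubles each time. This ratio is below $12$ whenever the block is heavy, so its values at heavy blocks sum to less than $24$. Stage $r$ adds less than $12$. Heavy blocks therefore cost at most $36C_0d\Lambda$ tests in all.

The questions on light blocks are answered by Lemma~\ref{lem:super}. Consider one of the stages $2,\dots,r-1$. By \eqref{length}, a light block has count below $d^{1/12}$. By [P2], the light blocks of one class hold at most $D=\lceil d/r\rceil+d^{1/12}$ defectives. Different classes have different powers of two as their levels, so
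\[
W(y)\le2C_0D\Lambda y .
\]
With $P=\lceil8C_0D\Lambda\rceil$ we obtain $w(y)\le y/4+y/4=y/2$. We may take $U=\lceil C_0d^{1/12}\Lambda\log d\rceil$. The bound \eqref{super} is then at most
\[
2P+U\sqrt d+C_0D\Lambda\sum_{\text{levels }y}y\,2^{-y/2}=O(D\Lambda),
\]
where we used $d^{7/12}\log d=O(d/r_0)$. Since $rD=O(d)$, these stages together cost $O(d\Lambda)$. The same calculation, with one level and $D=d$, gives $O(d\Lambda)$ for stage $r$. This proves \eqref{main}.

Finally, let $r\to\infty$ in \eqref{main}. The middle term tends to $d\min\{R,1\}$, and the formula for $N_s(n,d)$ follows from \eqref{easy} and \eqref{smallR}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:explicit}}

Let $\delta=\epsilon/10$ and $k=\lfloor\log m\rfloor\le b$. Let $j_0\ge1$ be an integer, depending only on $\epsilon$, to be chosen at the end. We assume $k\ge j_0$. Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in $n,d,s$. The constants in $O_\delta(\cdot)$ do not depend on $j_0$. Put
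\[
j_1=\max\{j_0,\ b-\lceil L\rceil\},\qquad j'=\min\{j,k\},\qquad Z=d/\min\{j_1,k\}.
\]

Let $\omega_j$ be the sum of $\lambda(a)$ over all blocks of depth $j$ with positive count $a$. By \eqref{length}, $\omega_j\le d$. For $j_0\le j<j_1$, there are at most $2d\,2^{j-j_1}$ blocks of depth $j$. The bound $\lambda(a)\le3\sqrt a$ and the Cauchy--Schwarz inequality then give $\omega_j\le5d\,2^{(j-j_1)/2}$. Since $\min\{j_1,k\}/j'\le1+j_1-j$, it follows that
\begin{equation}\label{early}
\sum_{j_0\le j<j_1}\omega_j/j'=O(Z).
\end{equation}

\emph{The plan.} First test every block of depth $j_0$, using at most $2^{j_0+2}n/s$ tests. After that, blocks are only bisected. A block of depth $j$ that is to be bisected has level $j$ and one question, which asks for the count of its left sub-block of depth $j+1$. Call it light if its count $a$ satisfies $3\lambda(a)\le\delta j'$, and heavy otherwise. Each heavy block gets its own test. Light blocks are handled by Lemma~\ref{lem:super} with $U=1$. There are three phases, any of which may be empty.

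\begin{enumerate}
\item For $j=j_0,\dots,j_1-1$, bisect all current blocks in one stage, with $P=\lceil\omega_j/((1-2\delta)j')\rceil$.

\item If $j_1<k$, use $g=k^2$ classes. At times $t=j_1,\dots,k+g-2$, bisect each current block whose depth $j<k$ and class $c$ satisfy $j+c=t$. Use
\[
P=\Big\lceil\frac{D(k-j_1+1)}{(1-2\delta)k}\Big\rceil,\qquad D=\lceil d/g\rceil+d^{\delta}.
\]
By [P1], a sub-block is scheduled later than its parent. Hence all current blocks have depth $k$ when this phase ends.

\item For $j=\max\{j_1,k\},\dots,b-1$, bisect all current blocks in one stage, with $P=\lceil d/((1-2\delta)k)\rceil$.
\end{enumerate}

In a stage of Phase 2, the selected blocks of one depth belong to one class. Light blocks have count below $d^\delta$. By [P2] and $\lambda(a)\le a$, for $j_1\le j<k$ we get
\[
W(j)\le D(j-j_1+1)\le Dj\,(k-j_1+1)/k .
\]
Thus, in all three phases, every level $j$ that occurs satisfies $W(j)/P\le(1-2\delta)j'$. Consequently $w(j)\le(1-\delta)j'$.

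\emph{The terms $2P$.} We first ignore the rounding of $P$. Phase 1 contributes $O(Z)$ by \eqref{early}. Since $d\ge2^k$, we have $(g+k)D=(1+o(1))d$. Phases 2 and 3 therefore contribute at most
\[
(2+o(1))\frac{d(b-j_1+1)}{(1-2\delta)k}\le(2+o(1))\frac{d(L+2)}{(1-2\delta)k}.
\]

\emph{Rounding and the middle term of \eqref{super}.} These cost at most $2+2^{(1-\delta)k}\le3d^{1-\delta}$ tests per stage. There are at most $b+g+k\le L+3\log^2d$ stages, so the total is $o(dL/k)$.

\emph{Heavy blocks and the last term of \eqref{super}.} Over the whole plan, the questions of level $j$ contribute at most $\omega_j2^{-\delta j}$ to the last term. There are at most $3\omega_j/(\delta j')$ heavy blocks of depth $j$. By \eqref{early}, the depths $j<j_1$ thus cost $O_\delta(Z)$.

By \eqref{length}, a heavy block of depth $j$ has count above $2^{\delta j'/6-1/2}$. The depths $j\ge j_1$ therefore cost at most
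\[
\sum_{j_1\le j<b}\big(d\,2^{-\delta j}+2d\,2^{-\delta j'/6}\big)
\le3d\sum_{j\ge j_1}2^{-\delta j/6}+2d\lceil L\rceil2^{-\delta k/6}
=O_\delta(Z)+o(dL/k).
\]

\emph{The total.} If $j_1\ge k/2$, then $Z\le2d/k$. Otherwise, $k\le b\le j_1+\lceil L\rceil$ gives $k\le4L$, and so $Z\le d/j_0\le4dL/(j_0k)$. The number of tests is therefore at most
\[
2^{j_0+2}\,\frac ns+\Big(\frac2{1-2\delta}+O_\delta(1/j_0)+o(1)\Big)\frac{dL}k+O_\delta(d/k).
\]
We have $2/(1-2\delta)\le2+\epsilon/2$ and $k=(1+o(1))\log m$. Choosing first $j_0$ and then $C_\epsilon$ large enough gives the stated bound.

The construction in Appendix~\ref{app:super} is used here with matrices of at most $2^k\le n$ rows. Building and decoding them needs only linear algebra over $\mathbb Q$ and over prime fields of size at most $n$. The running time is thus polynomial in $n$.\hfill$\blacksquare$

\section{Comparison between Nested and General Test Plans}

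Table~\ref{tab} compares the results when $d$ is a fixed power of $n$. Its first four rows share one size limit. With one stage, that limit forces as many tests, up to a constant factor, as the nested plan uses. With $r$ stages, the factor $\log n$ is replaced by its $r$th root, and the lower bound shows that no plan can do better in order.

\begin{table}[h]
\centering
\caption{Worst-case number of tests for $d=\lfloor n^\alpha\rfloor$ with $0<\alpha\le1/2$ fixed}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|l|}
\hline
Plan & Size limit & Number of tests & Source\\
\hline
Best nested & $n/d$ & $(1-\alpha+o(1))\,d\log n$ & \cite{AS85,WZC}\\
Best one-stage & $n/d$ & $\Theta(d\log n)$ & Corollary~\ref{cor:nested}\\
Best $r$-stage & $n/d$ & $\Theta(d(\log n)^{1/r})$ & Corollary~\ref{cor:nested}\\
Best sequential & $n/d$ & $\Theta(d)$ & Corollary~\ref{cor:nested}\\
\hline
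Explicit sequential & any $\omega(n/d)$ & $\le(2+o(1))\frac{1-\alpha}{\alpha}\,d$ & Theorem~\ref{thm:explicit}\\
Explicit sequential & none & $\le(2+o(1))\frac{1-\alpha}{\alpha}\,d$ & \cite{B09}\\
\hline
\end{tabular}
\end{table}

Small groups do carry a cost when the defectives are very dense. For $s=2^l$, Theorem~\ref{thm:main} and \eqref{nested} give
\[
\frac{N(n,d)}{N_s(n,d)}=\Theta\big(\log\min\{d,\ n/d\}\big).
\]
In particular, if $n/d$ is bounded, the nested plan is within a constant factor of the best plan with the same size limit.

\section{Conclusion}

We determined, up to absolute constants, the worst-case number of quantitative tests for every limit on the group size and on the number of stages. With groups no larger than a nested plan needs, its test count can be reduced by a factor of order $\log\min\{d,n/d\}$, and by no more.

We do not determine the exact constants in Theorem~\ref{thm:main}, and we do not prove a lower bound matching the constant $2$ in Theorem~\ref{thm:explicit}. Our plans also rely on exact outcomes and use groups that are not contiguous. Applying them to noisy traffic counts would require a robust form of Lemma~\ref{lem:super}.

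\appendices

\section{Proof of Lemma~\ref{lem:super}}\label{app:super}

\emph{One layer.} For each type $i$ we use a square matrix $H_i$ of even order $v_i\le2^{\lambda_i}$, with entries in $\{0,\pm1\}$ and $H_iH_i^{\mathsf T}=q_iI$. For $i=0$, take $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. For $i\ge1$, take Paley's conference matrix~\cite{Pal}. It is built from the quadratic character modulo an odd prime $q$, has order $q+1$ and entries in $\{0,\pm1\}$, and satisfies $HH^{\mathsf T}=qI$.

The lattice $H_i\bZ^{v_i}$ contains $q_i\bZ^{v_i}$ and has index $|\det H_i|=q_i^{v_i/2}$ in $\bZ^{v_i}$. The quotient $\bZ^{v_i}/H_i\bZ^{v_i}$ is therefore a vector space of dimension $v_i/2$ over $\mathbb F_{q_i}$. Choose $v_i/2$ unit vectors whose images form a basis, and let $E_i$ have them as its columns. Then
\begin{equation}\label{inj}
(z,\xi)\mapsto E_iz+H_i\xi\quad\text{is injective on }\{0,\dots,q_i-1\}^{v_i/2}\times\bZ^{v_i}.
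\end{equation}
Indeed, the image in the quotient determines $z$, and $H_i$ is invertible over $\mathbb Q$.

\emph{Several layers.} Given types $i_1,\dots,i_J$, let $V=v_{i_1}\cdots v_{i_J}$ and
\[
A_j=H_{i_1}\otimes\dots\otimes H_{i_{j-1}}\otimes E_{i_j}\otimes I_{v_{i_{j+1}}\cdots v_{i_J}}\qquad(1\le j\le J).
\]
This is a $V\times(V/2)$ matrix with entries in $\{0,\pm1\}$. Each of its columns has at most $v_{i_1}\cdots v_{i_{j-1}}$ nonzero entries.

We claim that $\sum_jA_jz_j$ determines all the vectors $z_j\in\{0,\dots,q_{i_j}-1\}^{V/2}$. Let $A'_2,\dots,A'_J$ be the matrices built from $i_2,\dots,i_J$. The sum equals
\[
(E_{i_1}\otimes I)z_1+(H_{i_1}\otimes I)\xi,\qquad\text{where}\quad\xi=\sum_{j\ge2}(I_{v_{i_1}}\otimes A'_j)z_j\in\bZ^V .
\]
By \eqref{inj}, it determines $z_1$ and $\xi$. The vector $\xi$ consists of $v_{i_1}$ separate instances of the construction with $J-1$ layers. The claim follows by induction.

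\emph{Assigning questions to columns.} For each type, list its questions in nondecreasing order of level, keeping the questions of each block consecutive. Cut each list into \emph{layers} of $P$ questions, the last possibly shorter. Order all layers by the level of their first question, and form the matrices $A_j$ for the resulting sequence of types.

Let $Q_i(y)$ be the number of questions of type $i$ and level at most $y$. Exactly $\lceil Q_i(y)/P\rceil$ layers of type $i$ begin at a level at most $y$. By \eqref{length}, the product of the orders $v_i$ over all layers that begin at a level at most $y$ has logarithm at most
\[
\sum_i\lambda_i\lceil Q_i(y)/P\rceil\le W(y)/P+3\lambda^*(y)=w(y).
\]
Hence $V\le2^{w(y_{\max})}$. Moreover, if layer $j$ contains a question of level $y$, then each column of $A_j$ has at most $2^{w(y)}$ nonzero entries.

Take $U'=\max\{U,\lceil2P/V\rceil\}$ copies of the matrix $[A_1\ \cdots\ A_J]$. Send the question in position $p$ of its list to copy $p\bmod U'$. A copy receives at most one question from each block. It receives at most $\lceil P/U'\rceil\le V/2$ questions from layer $j$, and these are assigned to distinct columns of $A_j$. The entries of $z_j$ are the answers to these questions, and are zero at unused columns. An answer is at most the count of its block, so it is below $q_{i_j}$.

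\emph{The tests.} Each row of each copy gives one test. A question about $S\subseteq B$ contributes $S$ to the group if its entry in that row is $1$. It contributes $B\setminus S$ if the entry is $-1$, and nothing otherwise. The contributions lie in distinct blocks and are thus disjoint. Subtracting from the outcome the known counts of the blocks with entry $-1$ gives the corresponding coordinate of $\sum_jA_jz_j$. All answers are therefore determined.

There are $U'V\le2P+U2^{w(y_{\max})}$ tests. A question of level $y$ adds at most $s2^{-y}2^{w(y)}$ to their total size. The splitting rule now gives \eqref{super}.\hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:first} and~\ref{lem:inside}}

Both proofs use the inequality of Erd\H{o}s~\cite{Erd}. Given $u\ge0$ nonzero real numbers, the sum of a uniformly random subset of them takes any prescribed value with probability at most
\begin{equation}\label{LO}
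2^{-u}\binom u{\lfloor u/2\rfloor}\le(u+1)^{-1/2}.
\end{equation}
We say that a binary row \emph{detects} a vector if their inner product is nonzero. In each lemma it suffices to detect every difference of two distinct count vectors.

\subsection{Proof of Lemma~\ref{lem:first}}

\emph{Small supports.} Let $1\le u\le M$ be an integer, let $\beta\ge2$, and put $\gamma=2\lceil\log_\beta(9M/u)\rceil$. Take $\gamma$ disjoint sets of $\lceil4\beta u\rceil$ rows. Each of the $M$ columns independently places a $1$ in one uniformly random row of each set.

Fix $t\le u$ columns. If no row meets exactly one of them, then at least half of their $t\gamma$ choices repeat an earlier choice. Each choice does so with conditional probability at most $t/(4\beta u)$. The probability that this happens for some nonempty set of at most $u$ columns is therefore at most
\[
\sum_{t=1}^u\Big(\frac{eM}t\Big)^t2^{t\gamma}\Big(\frac t{4\beta u}\Big)^{t\gamma/2}
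\le\sum_{t\ge1}\Big(\frac{eM}u\,\beta^{-\gamma/2}\Big)^t\le\sum_{t\ge1}(e/9)^t<1 .
\]
So some such matrix detects every nonzero vector with at most $u$ nonzero entries. Its tests have total size $\gamma n$. After splitting, their number is $O(\gamma\beta u+\gamma n/s)$.

\emph{Case 1: $\mu\le2$.} Take $u=2d$, which covers all differences, and $\beta=4/\mu$. The number of tests is
\[
O\Big(\frac d\mu\Big(1+\frac{\log(M/d)}{\log\beta}\Big)\Big).
\]
Since $d/\mu=n/s$ and $\eta=O(\mu\log\beta)$, this is the required bound.

\emph{Case 2: $\mu>2$.} Here $\mu\le d$ and $\eta=\Theta(\log\mu)$. Take $u=\lceil d/\sqrt\mu\rceil$ and $\beta=2$. Then $\gamma=O(\log(M/d)+\log\mu)$, and the matrix above costs $O(\gamma d/\sqrt\mu)=O(d\log(M/d)/\log\mu)$ tests.

For larger supports, add $Q=\lceil12d\log(5M/d)/\log\mu\rceil$ independent random rows. To form a row, mark each cell with probability $\mu/d$, and then keep each marked cell with probability $1/2$. Fix a difference with $t>u$ nonzero entries, and let $Y\sim\mathrm{Bin}(t,\mu/d)$ be the number of these that are marked. By \eqref{LO} and Jensen's inequality, the row fails to detect it with probability at most
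\[
\mathbb E(1+Y)^{-1/2}\le\Big(\mathbb E\frac1{1+Y}\Big)^{1/2}\le(t\mu/d)^{-1/2}\le\mu^{-1/4}.
\]
There are at most $\binom{M+d}d\le(5M/d)^d$ count vectors. Hence some such difference escapes all $Q$ rows with probability at most $(5M/d)^{2d}\mu^{-Q/4}<1/2$.

The expected total size of these tests is $Qs/2$, so the total is at most $Qs$ with probability at least $1/2$. Some choice of rows thus meets both requirements. After splitting, it costs at most $2Q=O(d\log(M/d)/\eta)$ tests.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:inside}}

If $a\ge2^x$, ask for the count of each part. This takes at most $2^x\le2ax/\log a\le6ax/\lambda(a)$ questions.

If $a<2^x$, ask for the counts of $Q$ independent, uniformly random unions of parts. A difference of two distinct count vectors has $u$ nonzero entries, where $2\le u\le2a$. For each $u$ there are at most $(2^x\cdot2a)^u\le2^{3xu}$ such differences. By \eqref{LO}, each escapes all questions with probability at most $u^{-Q/2}$.

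Let $Q$ be the least integer with $Q\ge8xu/\log u$ for all $2\le u\le2a$. The probability of failure is then at most $\sum_{u\ge2}2^{-xu}<1$. Finally, $Q=O(ax/\log(2a))=O(ax/\lambda(a))$ by \eqref{length}.\hfill$\blacksquare$

\end{document}
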